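\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Oppenheim's Inequality for the Hurwitz Determinants of Stable Polynomials of Arbitrary Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Hurwitz-stable polynomial \(f(x)=\sum_k a_kx^{n-k}\) with positive coefficients and Hurwitz determinants \(\Delta_k\), the numbers \(\eta_k(f)=1-\Delta_{k+1}/(a_ka_{k+1}\Delta_{k-1})\), \(1\le k<n\), lie in \([0,1)\). It is shown that the Hadamard product of two such polynomials of the same degree satisfies \(\eta_k(f\circ g)\le\eta_k(f)\eta_k(g)\). This sharp quantitative form of the Garloff--Wagner theorem holds in every degree. It implies Oppenheim's determinantal inequality, together with Schur's refinement, for the Hurwitz matrices of stable polynomials and for all their leading principal submatrices. The proof also gives a Loewner inequality for Hermite matrices and a sharp bound for \(H^2\)-norms of transfer functions. In particular, the normalized Hurwitz determinants of a stable polynomial are nondecreasing along its integer Hadamard powers. In contrast, the set of real exponents which preserve its stability can have \(N+1\) or more components in degree \(6N\).
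\end{abstract}

\section{Introduction and Preliminaries}
\label{sec:introduction}

We call a real polynomial \textit{(Hurwitz-) stable} when each of its zeros has negative real part. Let
\[
f(x)=\sum_{k=0}^n a_kx^{n-k},\qquad g(x)=\sum_{k=0}^n b_kx^{n-k}
\]
have positive coefficients, and let \(H_n\) be the set of stable polynomials of this form; they need not be monic. The \textit{Hurwitz matrix} of \(f\) is \((a_{2j-i})_{i,j=1}^n\), where \(a_k=0\) for \(k<0\) and \(k>n\). Its diagonal entries are \(a_1,\dots,a_n\). Its leading principal minors \(\Delta_1(f),\dots,\Delta_n(f)\) are the \textit{Hurwitz determinants}, and we put \(\Delta_0=1\). By the Routh--Hurwitz criterion, \(f\in H_n\) if and only if all of them are positive. The \textit{Hadamard product}, the \textit{Hadamard powers}, and the \textit{exponent set} are
\[
(f\circ g)(x)=\sum_{k=0}^n a_kb_kx^{n-k},\qquad
f^{[p]}(x)=\sum_{k=0}^n a_k^px^{n-k},\qquad
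\mathcal P(f)=\{p>0:f^{[p]}\in H_n\}.
\]

By a theorem of Garloff and Wagner, \(H_n\) is closed under the Hadamard product \cite{GW}. Bia{\l}as and Bia{\l}as-Cie{\.z} found that real powers \(p>1\) can destroy stability \cite{BB}. Bia{\l}as et al.\ showed that this does not happen for \(n\le5\), but that \(\mathcal P(f)\) need not be an interval for \(f\in H_6\) \cite{BBK}. Recently, Alseidi et al.\ determined \(\mathcal P(f)\) for \(f\in H_5\) \cite{AAG}. They divide \(\Delta_4\) by \(a_1a_2a_3a_4\) and extract from the quotient a scalar function which is monotone in \(p\). They point out that the interaction of several Hurwitz determinants stands in the way of an extension to higher degrees.

This suggests asking whether the normalized determinants
\[
\Phi_k(f)=\frac{\Delta_k(f)}{a_1\cdots a_k}
\]
are monotone under Hadamard multiplication in every degree. For positive semidefinite matrices, the corresponding statement is Oppenheim's inequality \(\det(A\circ B)\ge\det A\prod_i b_{ii}\), which Schur refined to
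\[
\det(A\circ B)+\det A\det B\ge\det A\prod_i b_{ii}+\det B\prod_i a_{ii},
\]
see \cite{Opp} and \cite[Section~7.8]{HJ}. Hurwitz matrices of stable polynomials are not symmetric. They are totally nonnegative \cite{Asner,Kemp}, but Oppenheim's inequality fails for general totally nonnegative matrices. Markham \cite{Markham} and Crans et al.\ \cite{CFJ} proved it for certain subclasses, including the tridiagonal ones. Alsaafin et al.\ studied its validity for Hurwitz matrices and obtained an inequality of Oppenheim's type for orders up to six \cite{ASG}. To our knowledge, the general case has been open. Related inequalities are known for the discriminant under finite free additive convolution; see \cite{GSS} and the work of Gribinski discussed there.

The present paper settles the question in a stronger form. For \(f\in H_n\), define
\begin{equation}
\eta_k(f)=1-\frac{\Delta_{k+1}(f)}{a_ka_{k+1}\Delta_{k-1}(f)}
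=1-\frac{\Phi_{k+1}(f)}{\Phi_{k-1}(f)},\qquad 1\le k\le n-1.
\label{eq:eta}
\end{equation}
The Routh--Hurwitz conditions then read \(\eta_k<1\). Our main result, Theorem~\ref{thm:main}, states that
\[
\eta_k(f\circ g)\le\eta_k(f)\,\eta_k(g)\qquad\text{for all } f,g\in H_n,\quad 1\le k\le n-1.
\]
The inequalities of Oppenheim and Schur follow for every Hurwitz determinant. The Garloff--Wagner theorem is not used in the proof and is obtained along the way.

We need the following classical facts. For the first three see \cite[Chapter~XV]{Gant}, for the fourth \cite[Chapter~5]{RS}, and for the last \cite[Section~7.5]{HJ}. Statements on the location of zeros are regarded as true for nonzero constants.

\begin{enumerate}
\item[(F1)] (Routh) If \(f\in H_n\) and \(n\ge2\), then \(f(x)-\frac{a_0}{a_1}x(a_1x^{n-1}+a_3x^{n-3}+\cdots)\) belongs to \(H_{n-1}\). After \(k\) such steps, \(0\le k\le n-1\), the two leading coefficients are \(\rho_k\) and \(\rho_{k+1}\), where \(\rho_0=a_0\) and \(\rho_j=\Delta_j(f)/\Delta_{j-1}(f)\) for \(j\ge1\).
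\item[(F2)] (Hermite--Biehler) If \(f\in H_n\), then \(a_1+a_3t+a_5t^2+\cdots\) has only negative zeros.
\item[(F3)] (Orlando) If two zeros of \(f\) have sum zero, then \(\Delta_{n-1}(f)=0\).
\item[(F4)] (Laguerre) If the real polynomial \(\sum\mu_kt^k\) has only real zeros, then so has \(\sum\mu_kt^k/k!\).
\item[(F5)] (Schur) The entrywise product of two positive semidefinite matrices is positive semidefinite. It is positive definite if both factors are.
\end{enumerate}

The main inequality is proved in Section~\ref{sec:main}. Section~\ref{sec:consequences} treats general stability-preserving multipliers, transfer functions, and real Hadamard powers. Section~\ref{sec:conclusion} lists the questions which we leave open.

\section{Main Results}
\label{sec:main}

We pass from the Hurwitz matrix to Hermite's symmetric matrix. Routh's algorithm splits the latter into pieces of rank one. Each piece is again the Hermite matrix of a polynomial, and the Hadamard product can be computed piece by piece.

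\subsection{Reduction to Hermite Matrices of Rank One}

A \textit{kernel} is a real symmetric polynomial \(X(z,\zeta)=\sum_{j,k\ge0}X_{jk}z^j\zeta^k\), identified with its coefficient matrix. We write \(X\succeq Y\) if \(X-Y\) is positive semidefinite, and \(U\otimes U\) for \(U(z)U(\zeta)\). For polynomials in one or two variables, \(\circ\) multiplies the coefficients of equal monomials. By \(X^{(k)}\) we denote the submatrix with indices \(0,\dots,k\). The matrix \(J_k\) has the same size, and its only nonzero entry is a \(1\) in position \((k,k)\).

For any real polynomial \(F(z)=\sum a_kz^k\), put
\[
N[F]=\sum_{j+k\text{ odd}}a_ja_kz^j\zeta^k=\frac{F(z)F(\zeta)-F(-z)F(-\zeta)}2,
\qquad
K[F]=\frac{N[F]}{z+\zeta}.
\]
The kernel \(K[F]\) is the \textit{Hermite matrix} of \(F\) \cite{KN}. If \(\deg F\le n\), we regard it as a matrix with indices \(0,\dots,n-1\). The definition gives
\begin{gather}
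N[F\circ G]=N[F]\circ N[G],\label{eq:mult}\\
K[(1+z)R]=R\otimes R\quad\text{if \(R\) is even or odd},\label{eq:rankone}\\
K[F]_{kk}+K[F]_{k-1,k+1}=a_ka_{k+1}\quad(k\ge1).\label{eq:diag}
\end{gather}
Moreover, \(K[zF]=z\zeta K[F]\) and \(K[F]_{00}=a_0a_1\), so that
\begin{equation}
K[F]^{(k)}=a_ka_{k+1}J_k\quad\text{if \(z^k\) divides \(F\)}.
\label{eq:corner}
\end{equation}
Finally, let \(B[P,Q](s,t)=\bigl(P(s)Q(t)-P(t)Q(s)\bigr)/(s-t)\) be the Bezoutian. If \(F(z)=P(z^2)+zQ(z^2)\), then
\begin{equation}
N[F]=\zeta P(z^2)Q(\zeta^2)+zQ(z^2)P(\zeta^2).
\label{eq:NPQ}
\end{equation}
Multiplying by \((z-\zeta)/(z^2-\zeta^2)\), we obtain
\begin{equation}
K[F]=B[tQ,P](z^2,\zeta^2)+z\zeta\,B[P,Q](z^2,\zeta^2),
\label{eq:blocks}
\end{equation}
where \(tQ\) is the polynomial \(t\mapsto tQ(t)\).

With \(f\) and \(g\) we associate the reversed polynomials \(F(z)=\sum a_kz^k\) and \(G(z)=\sum b_kz^k\). Reversal maps \(H_n\) onto itself and commutes with the Hadamard product. It is classical that Routh's algorithm yields the triangular factorization of the Hermite matrix; see, e.g., \cite{LBK}. We include the argument because we need the zeros of the factors.

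\begin{lemma}
\label{lem:routh}
Let \(f\) have degree \(n\ge1\) and positive coefficients.
\begin{enumerate}
\item[(i)] If \(f\in H_n\), then
\begin{equation}
K[F]=\sum_{i=0}^{n-1}d_i(f)\,R_i\otimes R_i,\qquad R_i(z)=z^iU_i(z^2),
\label{eq:routh}
\end{equation}
where \(U_i\) has only negative zeros, \(U_i(0)=1\), and \(\deg R_i\le n-1\). The weights are \(d_0(f)=a_0a_1\) and \(d_i(f)=\Delta_{i+1}(f)/\Delta_{i-1}(f)\) for \(i\ge1\).
\item[(ii)] If \(f\in H_n\) and \(1\le k\le n-1\), then \(d_k(f)\) is the largest number \(\gamma\) with \(K[F]^{(k)}\succeq\gamma J_k\), and \(0\le\eta_k(f)<1\).
\item[(iii)] \(f\in H_n\) if and only if \(K[F]\) is positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\textit{(i)} Write \(F(z)=P(z^2)+zQ(z^2)\), and define \(\widehat F\) by \(z\widehat F(z)=F(z)-\frac{a_0}{a_1}Q(z^2)\). Since \eqref{eq:NPQ} is linear in \(P\),
\[
K[F]=a_0a_1\,R_0\otimes R_0+z\zeta\,K[\widehat F],\qquad R_0(z)=Q(z^2)/a_1.
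\]
By (F2), \(R_0\) has the required form. If \(n=1\), then \(K[\widehat F]=0\). Otherwise, \(\widehat F\) is the reversal of the polynomial in (F1). Repeating the step gives \eqref{eq:routh} with \(d_i=\rho_i\rho_{i+1}\).

\medskip
\noindent\textit{(ii)} By (i), \(K[F]^{(k)}-d_kJ_k=\sum_{i<k}d_i(R_i\otimes R_i)^{(k)}\succeq0\), and \(\det K[F]^{(k)}=d_0\cdots d_k\). Hence \(\det(K[F]^{(k)}-\gamma J_k)=d_0\cdots d_{k-1}(d_k-\gamma)\), which is negative for \(\gamma>d_k\). The \(R_i\) have nonnegative coefficients, so \eqref{eq:diag} gives \(0<d_k\le K[F]_{kk}\le a_ka_{k+1}\). This means that \(0\le\eta_k<1\).

\medskip
\noindent\textit{(iii)} By (i), the leading principal minor of order \(m\) of \(K[F]\) equals \(a_0\Delta_{m-1}\Delta_m\) for \(f\in H_n\). This is a polynomial identity in the coefficients which holds on a nonempty open set, and so it holds for every \(f\). The Routh--Hurwitz criterion now gives the claim.
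\end{proof}

The conclusion of the next lemma is a form of the composition theorems of Mal\'o and Schur \cite[Chapter~5]{RS}. We prove it by exhibiting a sum of squares.

\begin{lemma}
\label{lem:sos}
Let \(U\) and \(M\) be nonzero polynomials with nonnegative coefficients and only real zeros. Then \(B[M\circ(tU),\,M\circ U]\succeq0\).
\end{lemma}

\begin{proof}
We regard kernels in \(s,t\) as polynomials in \(\sigma=s+t\) and \(\tau=st\). By the chain rule,
\[
(s-t)\partial_\sigma=s\partial_s-t\partial_t,\qquad
(s-t)\partial_\tau=\partial_t-\partial_s,\qquad
D:=\partial_s\partial_t=\partial_\sigma^2+\sigma\partial_\sigma\partial_\tau+\tau\partial_\tau^2+\partial_\tau .
\]
In particular,
\begin{equation}
\partial_\tau^r(D+\partial_\tau)=D\partial_\tau^r+(r+1)\partial_\tau^{r+1}.
\label{eq:comm}
\end{equation}
For an arbitrary real polynomial \(M=\sum\mu_kt^k\), let \(A=\sum\mu_kt^k/k!\) and \(L_M=\partial_\sigma(A\otimes A)\). For kernels \(X,Y\), put
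\[
\Lambda_M(X)=\frac{(M\otimes M)\circ\bigl((s-t)X\bigr)}{s-t},\qquad
X\star Y=\sum_{j,k}j!\,k!\,X_{jk}Y_{jk}s^jt^k .
\]
The Bezoutian in the statement is \(\Lambda_M(U\otimes U)\). We claim that
\begin{equation}
\Lambda_M(X)=T(X,L_M),\qquad\text{where}\quad
T(X,Y)=\sum_{r\ge0}\tau^r\bigl((\partial_\tau^rX)\star(\partial_\tau^rY)\bigr).
\label{eq:sos}
\end{equation}
By linearity, it suffices to take \(X=\tau^m\sigma^e\). We use induction on \(m\), for all \(M\) at once.

For \(m=0\), the kernel \(T(\sigma^e,L_M)=\sigma^e\star L_M\) is \(e!\) times the homogeneous part of degree \(e\) of \(L_M\). After multiplication by \(s-t\), both sides of \eqref{eq:sos} therefore equal
\[
\sum_{j+k=e+1}\frac{e!\,(j-k)}{j!\,k!}\,\mu_j\mu_k\,s^jt^k .
\]

For the induction step, let \(M^+=\sum_{k\ge0}\mu_{k+1}t^k\), so that \(\Lambda_M(\tau X)=\tau\Lambda_{M^+}(X)\). Passing from \(M\) to \(M^+\) replaces \(A\) by \(A'\). Since \(D\) commutes with \(s\partial_s-t\partial_t\),
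\[
(s-t)L_{M^+}=D\bigl((s-t)L_M\bigr)=(s-t)(D+\partial_\tau)L_M .
\]
Furthermore, \((\tau X)\star Y=\tau(X\star DY)\) and \(\partial_\tau^r(\tau X)=\tau\partial_\tau^rX+r\partial_\tau^{r-1}X\). Together with \eqref{eq:comm}, this gives
\[
T(\tau X,L_M)=\sum_{r\ge0}\tau^{r+1}\Bigl((\partial_\tau^rX)\star\bigl(D\partial_\tau^rL_M+(r+1)\partial_\tau^{r+1}L_M\bigr)\Bigr)=\tau\,T(X,L_{M^+}),
\]
and \eqref{eq:sos} follows.

Let \(\mathcal C\) be the convex cone generated by the kernels \(V\otimes V\), where \(V=\prod_i(\alpha_i+\beta_it)\) with \(\alpha_i,\beta_i\ge0\). Its elements are positive semidefinite. If \(V_i\) is the product without its \(i\)-th factor, then \(V\otimes V=\prod_i(\alpha_i^2+\alpha_i\beta_i\sigma+\beta_i^2\tau)\) yields
\[
\partial_\sigma(V\otimes V)=\sum_i\alpha_i\beta_i\,V_i\otimes V_i,\qquad
\partial_\tau(V\otimes V)=\sum_i\beta_i^2\,V_i\otimes V_i .
\]
Thus \(\partial_\sigma\) and \(\partial_\tau\) map \(\mathcal C\) into itself. Under the hypotheses of the lemma, \(U\otimes U\in\mathcal C\), and \(A\otimes A\in\mathcal C\) by (F4). By (F5), every term of \(T(U\otimes U,L_M)\) is positive semidefinite.
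\end{proof}

\begin{lemma}
\label{lem:product}
Let \(f,g\in H_n\). Let \(R_i\) and \(S_j\) be the polynomials of Lemma~\ref{lem:routh}(i) for \(f\) and \(g\), respectively, and put \(E_{ij}=\bigl((1+z)R_i\bigr)\circ\bigl((1+z)S_j\bigr)\). Then
\begin{equation}
K[F\circ G]=K[F]\circ K[G]+\sum_{i+j\text{ odd}}d_i(f)\,d_j(g)\,K[E_{ij}],
\label{eq:product}
\end{equation}
and every \(K[E_{ij}]\) is positive semidefinite.
\end{lemma}

\begin{proof}
By \eqref{eq:rankone} and \eqref{eq:routh},
\begin{equation}
N[F]=\sum_i d_i(f)\,N[(1+z)R_i],
\label{eq:Nsum}
\end{equation}
and likewise for \(G\). Hence \eqref{eq:mult} gives \(K[F\circ G]=\sum_{i,j}d_i(f)d_j(g)K[E_{ij}]\).

If \(i+j\) is even, then \(E_{ij}=(1+z)(R_i\circ S_j)\), and so \(K[E_{ij}]=(R_i\otimes R_i)\circ(S_j\otimes S_j)\succeq0\). These terms add up to \(K[F]\circ K[G]\), because \(R_i\circ S_j=0\) when \(i+j\) is odd.

If \(i+j\) is odd, then one of \(R_i,S_j\) has the form \(U(z^2)\) and the other the form \(zM(z^2)\), with \(U,M\) as in Lemma~\ref{lem:sos}. Then \(E_{ij}=P(z^2)+zQ(z^2)\) with \(P=U\circ(tM)\) and \(Q=U\circ M\). By Lemma~\ref{lem:sos}, both
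\[
B[P,Q]=B[U\circ(tM),\,U\circ M]
\quad\text{and}\quad
B[tQ,P]=B[(tM)\circ(tU),\,(tM)\circ U]
\]
are positive semidefinite. By \eqref{eq:blocks}, so is \(K[E_{ij}]\).
\end{proof}

\subsection{The Determinantal Inequalities}

We now apply Oppenheim's device of lowering a corner entry \cite{Opp} to the first term in \eqref{eq:product}. By itself, this produces the diagonal entries of the Hermite matrices, which may be smaller than \(a_ka_{k+1}\) and \(b_kb_{k+1}\). The remaining terms supply exactly the difference.

\begin{theorem}
\label{thm:main}
Let \(f,g\in H_n\). Then \(f\circ g\in H_n\),
\begin{equation}
K[F\circ G]\succeq K[F]\circ K[G],
\label{eq:loewner}
\end{equation}
and
\begin{equation}
\eta_k(f\circ g)\le\eta_k(f)\,\eta_k(g),\qquad 1\le k\le n-1.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:loewner} follows from Lemma~\ref{lem:product}. Its right-hand side is positive definite by (F5), so \(f\circ g\in H_n\) by Lemma~\ref{lem:routh}(iii).

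Fix \(k\), and write \(d=d_k(f)\) and \(d'=d_k(g)\). The matrices \(K[F]^{(k)}-dJ_k\) and \(K[G]^{(k)}-d'J_k\) are positive semidefinite. So is their entrywise product, which means that
\begin{equation}
\bigl(K[F]\circ K[G]\bigr)^{(k)}\succeq\bigl(d\,K[G]_{kk}+d'K[F]_{kk}-dd'\bigr)J_k .
\label{eq:first}
\end{equation}

Next, let \(j<k\) with \(j+k\) odd, and let \(S_{j,m}\) be the coefficient of \(z^m\) in \(S_j\). We have \((1+z)R_k=z^k+z^{k+1}+\cdots\) and \(S_{j,k}=0\). Therefore
\[
E_{kj}=S_{j,k-1}z^k+S_{j,k+1}z^{k+1}+\cdots,
\]
and \eqref{eq:corner} gives \(K[E_{kj}]^{(k)}=S_{j,k-1}S_{j,k+1}J_k\). For all other \(j\), the coefficient \(S_{j,k-1}\) vanishes. Hence, by \eqref{eq:routh} for \(g\),
\begin{equation}
\sum_{\substack{j<k\\ j+k\text{ odd}}}d_k(f)\,d_j(g)\,K[E_{kj}]^{(k)}=d\,K[G]_{k-1,k+1}\,J_k .
\label{eq:second}
\end{equation}
In the same way,
\begin{equation}
\sum_{\substack{i<k\\ i+k\text{ odd}}}d_i(f)\,d_k(g)\,K[E_{ik}]^{(k)}=d'K[F]_{k-1,k+1}\,J_k .
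\label{eq:third}
\end{equation}

The index pairs in \eqref{eq:second} and \eqref{eq:third} are distinct, and all other terms in \eqref{eq:product} are positive semidefinite. Adding \eqref{eq:first}--\eqref{eq:third} and using \eqref{eq:diag}, we obtain
\[
K[F\circ G]^{(k)}\succeq\bigl(d\,b_kb_{k+1}+d'a_ka_{k+1}-dd'\bigr)J_k .
\]
By Lemma~\ref{lem:routh}(ii), the number in parentheses is at most \(d_k(f\circ g)\). Equivalently,
\[
a_ka_{k+1}b_kb_{k+1}-d_k(f\circ g)\le(a_ka_{k+1}-d)(b_kb_{k+1}-d').
\]
Division by \(a_ka_{k+1}b_kb_{k+1}\) gives \eqref{eq:main}.
\end{proof}

\begin{corollary}
\label{cor:oppenheim}
For \(f,g\in H_n\) and \(1\le k\le n\),
\begin{equation}
\Delta_k(f\circ g)+\Delta_k(f)\Delta_k(g)\ge b_1\cdots b_k\,\Delta_k(f)+a_1\cdots a_k\,\Delta_k(g).
\label{eq:OS}
\end{equation}
In particular,
\[
\Delta_k(f\circ g)\ge b_1\cdots b_k\,\Delta_k(f)\ge\Delta_k(f)\Delta_k(g).
\]
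\end{corollary}

\begin{proof}
By \eqref{eq:eta} and \(\Phi_0=\Phi_1=1\), we have \(\Phi_k=\prod_j(1-\eta_j)\), where \(j\) runs through the positive integers among \(k-1,k-3,\dots\). Thus \(0<\Phi_k\le1\). Take independent events \(\mathcal A_j,\mathcal B_j\) with probabilities \(\eta_j(f),\eta_j(g)\). By Theorem~\ref{thm:main},
\begin{align*}
1-\Phi_k(f\circ g)&\le1-\prod_j\bigl(1-\eta_j(f)\eta_j(g)\bigr)=\Pr\Bigl(\bigcup_j(\mathcal A_j\cap\mathcal B_j)\Bigr)\\
&\le\Pr\Bigl(\bigcup_j\mathcal A_j\Bigr)\Pr\Bigl(\bigcup_j\mathcal B_j\Bigr)
=\bigl(1-\Phi_k(f)\bigr)\bigl(1-\Phi_k(g)\bigr).
\end{align*}
This is \eqref{eq:OS}. The other two inequalities follow from \(\Phi_k\le1\).
\end{proof}

\begin{remark}
Inequality \eqref{eq:main} is sharp for every \(n\ge3\) and \(1\le k\le n-1\): for any \(\alpha,\beta\in(0,1)\), the point \((\alpha,\beta,\alpha\beta)\) is a limit of triples \((\eta_k(f),\eta_k(g),\eta_k(f\circ g))\) with \(f,g\in H_n\).

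For \(n=3\), this holds because \(\eta_1=\eta_2=a_0a_3/(a_1a_2)\). To raise the degree, multiply \(f\) and \(g\) both by \(x+\varepsilon\), or both by \(1+\varepsilon x\), and let \(\varepsilon\to0^+\). The coefficient sequence tends to \((a_0,\dots,a_n,0)\) or to \((0,a_0,\dots,a_n)\), and similarly for \(g\) and for the Hadamard product. The first limit has the same determinants \(\Delta_j\), \(j\le n\), as \(f\). For the second, the determinant of order \(j+1\) is \(a_0\Delta_j(f)\). Hence the assertion passes from \((n,k)\) to \((n+1,k)\) and to \((n+1,k+1)\).
\end{remark}

The following example relates the numbers \(\eta_k\) to the stability threshold in degree five.

\begin{example}
For monic \(f\in H_5\), the parameters of \cite{AAG} are
\[
u=\frac{a_3}{a_1a_2},\qquad v=\frac{a_2a_5}{a_3a_4},\qquad w=\frac{a_1a_4}{a_2a_3}.
\]
In these terms,
\[
\eta_1=u,\qquad \eta_2=u+w(1-uv),\qquad \eta_3=v+\frac{w(1-uv)^2}{1-u}.
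\]
The threshold found there is the exponent at which \(\eta_3(f^{[p]})\) reaches \(1\). For the polynomial \(f(x)=x^5+15x^4+10x^3+30x^2+10x+10\) considered in \cite{ASG,AAG}, we get \(\eta_3(f)=79/90\) and \(\eta_3(f^{[2]})\approx0.369\), while \(\eta_3(f)^2\approx0.770\).
\end{example}

\section{Multipliers, Transfer Functions, and Hadamard Powers}
\label{sec:consequences}

A polynomial \(g\) may satisfy \(g\circ H_n\subset H_n\) without being stable. Such polynomials form the idealizer of \(H_n\), studied by Kudra \cite{Kudra}. The next theorem shows that they are exactly the multipliers for which Oppenheim's inequality holds. In degree four, the inequality occurs in the proof of \cite[Theorem~7]{Kudra}.

\begin{theorem}
\label{thm:idealizer}
For a polynomial \(g\) of degree \(n\) with positive coefficients, the following are equivalent.
\begin{enumerate}
\item[(i)] \(f\circ g\in H_n\) for all \(f\in H_n\).
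\item[(ii)] \(\Delta_k(f\circ g)\ge b_1\cdots b_k\,\Delta_k(f)\) for all \(f\in H_n\) and \(1\le k\le n\).
\end{enumerate}
In this case, \(\eta_k(f\circ g)\le\eta_k(f)\) for all \(f\in H_n\) and \(1\le k\le n-1\).
\end{theorem}

\begin{proof}
By the Routh--Hurwitz criterion, (ii) implies (i). Assume (i), and let \(f\in H_n\). With \(E_i=(1+z)R_i\), equations \eqref{eq:mult} and \eqref{eq:Nsum} give
\[
K[F\circ G]=\sum_i d_i(f)\,K[E_i\circ G].
\]
The zeros of \(E_i\) lie in the closed left half-plane. So \(E_i\) is the limit, as \(\varepsilon\to0^+\), of the polynomials \(E_i(z+\varepsilon)(1+\varepsilon z)^{n-\deg E_i}\in H_n\). By (i) and Lemma~\ref{lem:routh}(iii), \(K[E_i\circ G]\succeq0\). Keeping only the term \(i=k\) and using \eqref{eq:corner}, we obtain
\[
K[F\circ G]^{(k)}\succeq d_k(f)\,b_kb_{k+1}J_k .
\]
Lemma~\ref{lem:routh}(ii) now gives \(\eta_k(f\circ g)\le\eta_k(f)\), and (ii) follows from \eqref{eq:eta}.
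\end{proof}

The Loewner inequality \eqref{eq:loewner} has an interpretation in control theory. The \(H^2\)-norm of a strictly proper transfer function \(U/f\) with stable denominator is given by
\[
\Bigl\|\frac Uf\Bigr\|_2^2=\frac1{2\pi}\int_{-\infty}^{\infty}\Bigl|\frac{U(i\omega)}{f(i\omega)}\Bigr|^2d\omega .
\]

\begin{theorem}
\label{thm:H2}
Let \(f,g\in H_n\), and let \(U,V\) be real polynomials of degree less than \(n\). Then
\[
\Bigl\|\frac{U\circ V}{f\circ g}\Bigr\|_2\le\sqrt2\,\Bigl\|\frac Uf\Bigr\|_2\Bigl\|\frac Vg\Bigr\|_2 .
\]
The constant \(\sqrt2\) is best possible for every \(n\ge1\).
\end{theorem}

\begin{proof}
Since reversal is a bijection of \(H_n\), inequality \eqref{eq:loewner} also gives \(K[f\circ g]\succeq K[f]\circ K[g]\). We recall the standard relation between \(K[f]\) and the norm. For \(\zeta>0\),
\[
\frac{2U(z)\,K[f](-z,\zeta)}{f(z)f(-z)}
=\frac{f(\zeta)U(z)}{(\zeta-z)f(z)}-\frac{f(-\zeta)U(z)}{(\zeta-z)f(-z)} .
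\]
Both terms on the right are \(O(|z|^{-2})\). The first has no pole in the closed right half-plane other than \(\zeta\), and the second has none in the closed left half-plane. Integration over \(z=i\omega\) with respect to \(d\omega/2\pi\) therefore gives \(U(\zeta)\). Thus \(2K[f]\) is the inverse of the Gram matrix of the functions \(z^j/f\), \(0\le j<n\). If \(\mathbf u\) is the coefficient vector of \(U\), then \(2\|U/f\|_2^2=\mathbf u^TK[f]^{-1}\mathbf u\). This is the least number \(c\) with \(U\otimes U\preceq cK[f]\).

By (F5), it follows that
\[
(U\circ V)\otimes(U\circ V)\preceq4\|U/f\|_2^2\|V/g\|_2^2\;K[f]\circ K[g]\preceq4\|U/f\|_2^2\|V/g\|_2^2\;K[f\circ g],
\]
which proves the inequality.

For sharpness, take \(U=V=1\) and \(f=g=(1+x)(1+\varepsilon x)^{n-1}\). Then \(\|1/f\|_2^2\le\frac12\), whereas Fatou's lemma gives \(\liminf_{\varepsilon\to0^+}\|1/(f\circ f)\|_2^2\ge\frac12\).
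\end{proof}

We return to Hadamard powers. Since \(f^{[p+q]}=f^{[p]}\circ f^{[q]}\), Theorem~\ref{thm:main} and Corollary~\ref{cor:oppenheim} give the following monotonicity in every degree.

\begin{corollary}
\label{cor:powers}
Let \(f\in H_n\) and \(p,q\in\mathcal P(f)\). Then \(p+q\in\mathcal P(f)\), and
\[
\eta_k(f^{[p+q]})\le\eta_k(f^{[p]})\,\eta_k(f^{[q]})\quad(1\le k<n),\qquad
\Phi_k(f^{[p+q]})\ge\Phi_k(f^{[p]})\quad(1\le k\le n).
\]
For every positive integer \(m\), one has \(\eta_k(f^{[m]})\le\eta_k(f)^m\) and \(1-\Phi_k(f^{[m]})\le(1-\Phi_k(f))^m\).
\end{corollary}

The hypothesis \(q\in\mathcal P(f)\) cannot be dropped. Starting from the degree-six example of \cite{BBK}, we show that, as the degree grows, stability and instability can alternate in any finite pattern near \(p=1\).

\begin{theorem}
\label{thm:gaps}
There is a \(\delta>0\) with the following property. For any disjoint finite sets \(A,B\subset[1,1+\delta]\) with \(1\in A\) and \(|B|=N\ge1\), there is an \(f\in H_{6N}\) such that \(A\subset\mathcal P(f)\) and \(B\cap\mathcal P(f)=\emptyset\). In particular, for some \(f\in H_{6N}\), the set \(\mathcal P(f)\) has at least \(N+1\) connected components.
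\end{theorem}

\begin{proof}
By \cite{BBK}, some element of \(H_6\) has an exponent set which is not an interval. Passing to a suitable power, we obtain \(f_0\in H_6\) and an integer \(m\) with \([1,m]\not\subset\mathcal P(f_0)\). Hence
\[
W=\{f\in H_6:[1,m]\subset\mathcal P(f)\}
\]
is a proper open subset of \(H_6\). The set \(\mathcal P(f_0)\) is open, nonempty, and closed under addition, so it contains a ray \([p_1,\infty)\). Thus \(f_0^{[p_1]}\in W\), and \(W\) is not empty. The set \(H_6\) is connected, as one sees by moving all zeros to \(-1\) along segments. Therefore \(W\) has a boundary point \(f_1\in H_6\setminus W\).

For \(1\le p\le m\), the zeros of \(f_1^{[p]}\) are nonzero and lie in the closed left half-plane. If \(f_1^{[p]}\) is not stable, it has a pair of purely imaginary zeros, and \(\Delta_5(f_1^{[p]})=0\) by (F3). This determinant is analytic in \(p\) and positive at \(p=1\) and \(p=m\). So the unstable exponents in \([1,m]\) form a nonempty finite subset of \((1,m)\). Let \(p_0\) be one of them, and put \(g=f_1^{[p_0]}\). Then \(g\) has a purely imaginary zero, and there is a \(\delta>0\) such that \(g^{[p]}\) is stable for all \(p\ne1\) in \([(1+\delta)^{-1},1+\delta]\).

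Given \(A\) and \(B\), let \(\widetilde g(x)=g(x-c)\). Choose \(c>0\) so small that \(\widetilde g\) has positive coefficients and that \(\widetilde g^{[\alpha/\beta]}\) is stable for all \(\alpha\in A\) and \(\beta\in B\). Put \(g_\beta=\widetilde g^{[1/\beta]}\). Then \(g_\beta^{[\alpha]}\) is stable for all \(\alpha\in A\), whereas \(g_\beta^{[\beta]}\) has a zero with positive real part.

It remains to join the polynomials \(g_\beta\). Let \(U\) and \(V\) have positive coefficients. After multiplication by positive constants, assume that \(U\) is monic of degree \(\ell\) and \(V(0)=1\). Put
\[
C_\varepsilon(U,V)(x)=U(x)+x^\ell\bigl(V(\varepsilon x)-1\bigr).
\]
This polynomial has positive coefficients and degree \(\ell+\deg V\), and
\[
C_\varepsilon(U,V)^{[p]}=C_{\varepsilon^p}\bigl(U^{[p]},V^{[p]}\bigr).
\]
As \(\varepsilon\to0^+\), we have \(C_\varepsilon(U,V)\to U\) and \(\varepsilon^\ell C_\varepsilon(U,V)(x/\varepsilon)\to x^\ell V(x)\). Hence \(\ell\) of its zeros tend to those of \(U\), and the others, multiplied by \(\varepsilon\), tend to those of \(V\).

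For small \(\varepsilon\) and every \(p\) in the finite set \(A\cup B\), the power \(C_\varepsilon(U,V)^{[p]}\) is therefore stable if both \(U^{[p]}\) and \(V^{[p]}\) are stable. It has a zero with positive real part if one of them has. Joining the \(N\) polynomials \(g_\beta\) one after another gives \(f\). For the last assertion, choose \(N+1\) points of \(A\) separated by the points of \(B\).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Written in the form \(\eta_k<1\), each Routh--Hurwitz condition is submultiplicative under the Hadamard product of stable polynomials. This gives the inequalities of Oppenheim and Schur for all Hurwitz determinants in all degrees. It also shows which part of the degree-five theory extends. The normalized determinants are monotone under every step \(p\mapsto p+q\) with \(p,q\in\mathcal P(f)\). A description of \(\mathcal P(f)\) by a number of thresholds bounded independently of the degree is impossible.

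Two questions are not settled here. First, our argument concerns leading principal minors, and we do not know whether Oppenheim's inequality holds for all square submatrices of the Hurwitz matrices of stable polynomials. Second, Kabluchko and Marynych proved that, for \(p>0\), the polynomial \(\sum_k\binom nk^px^k\) has only real zeros for every \(n\) exactly when \(p=1\) or \(p\ge2\) \cite{KM}. We do not know whether \([2,\infty)\subset\mathcal P(f)\) for every stable \(f\).

\end{document}
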